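# The Nelder–Mead Method with Expansion Steps in the Plane: Convergence to the Minimizer for Expansion Coefficients Close to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagarias, Poonen and Wright (2012) proved that the Nelder–Mead method in $\mathbb R^2$ converges to the minimizer of every $C^2$ function with positive definite Hessian and bounded level sets, provided that the expansion step is switched off. With expansions, convergence from all initial triangles has been open even for $x^2+y^2$. We prove it for this whole class of functions when the reflection coefficient is $1$, the contraction coefficient is $\frac12$ and the expansion coefficient $\chi$ lies in an interval $(1,\chi_0]$. No restart, sufficient decrease test or random model is used. The constant $\chi_0>1$ depends neither on the function nor on the initial triangle. It comes from a compactness argument and is not explicit, so the standard value $\chi=2$ is not covered. For $\chi=2$ we prove convergence under the condition that contractions are sufficiently more frequent than expansions. The main tool is an exact identity that couples the moment of inertia of the triangle with the range of its function values. We also show that the method can fail on $x^2+y^2$ if the reflection coefficient is $\frac45$.

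**Keywords:** Nelder–Mead simplex method; global convergence; expansion step; moment of inertia

**MSC:** 65K10; 90C56

## 1 Introduction

Few convergence results are known for the Nelder–Mead (NM) method [9] in its unmodified form; see [12] for an account of the problem. Lagarias, Reeds, Wright and Wright [7] studied strictly convex functions with bounded level sets. For the standard coefficients, they proved convergence to the minimizer in one dimension and convergence of the diameters to zero in two. McKinnon [8] showed that the triangles can converge to a nonstationary point, and he noted that convergence is unknown even for $x^2+y^2$. Safeguarded variants were analysed in [5, 10, 11].

The closest earlier result is due to Lagarias, Poonen and Wright [6]. Let $\mathcal F$ be the class of $C^2$ functions $f:\mathbb R^2\to\mathbb R$ with bounded level sets and everywhere positive definite Hessian. They proved convergence to the minimizer of every $f\in\mathcal F$ for the *restricted* method, which never expands. Their proof shows that the flatness, i.e. the area divided by the cube of the width, increases along a run that fails to converge. Its key step is a computer analysis of sequences of up to 14 iterations. This argument does not extend to any $\chi>1$, since expansions can reduce the flatness and there is no a priori bound on the number of expansions between two contractions.

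Galántai [1, 2] and Gugat [4] treat expansions by means of matrix products and random models. Gugat showed that a step changes the moment of inertia of the simplex by a factor determined by the coefficient of the step and the share of the replaced vertex. If the replaced vertex is chosen at random, the average share is known. He deduced almost sure convergence of the vertices to a common point when contractions are more than four times as frequent as expansions. These models do not involve $f$, so they cannot identify the limit as a minimizer.

In this paper we treat the deterministic method with expansions. For reflection coefficient $1$, contraction coefficient $\frac12$ and $1<\chi\le\chi_0$, we prove convergence to the minimizer of every $f\in\mathcal F$ from every nondegenerate triangle (Theorem 7.1). To our knowledge, this is the first such theorem in a dimension greater than one for coefficients that are admissible in the sense of [7], where $\chi>1$ is required.

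The function values take the place of the random model. We measure the moment of inertia with the Hessian and add the range of the values at the vertices. For a suitable weight, the share of the replaced vertex cancels from the effect of an expansion on this sum (Theorem 3.1). The proof then rests on three estimates:

- expansions between two contractions can noticeably reduce the flatness only if they enlarge the area by a large factor (Proposition 5.3);
- if they enlarge the area by a factor $K$, they reduce the flatness by at most a constant times $K^{0.501}$ (Proposition 5.1);
- when the flatness is small, contractions restore it at a strictly better exchange rate (Theorem 6.4).

Hence the area cannot tend to zero away from the minimizer. The flatness and the local quadratic model are taken from [6], but no computer calculation is needed.

We were not able to reach $\chi=2$, and we give no numerical value for $\chi_0$. For $\chi=2$ we obtain a deterministic counterpart in the plane of the frequency condition of [4], with a non-explicit constant (Corollary 7.2). Proposition 7.3 shows that some restriction on the coefficients is necessary.

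## 2 The Nelder–Mead method in the plane

We use the version of [7], including its rules for ties. The vertices of the nondegenerate triangle $S=[x_1,x_2,x_3]$ are ordered so that the values $f_i=f(x_i)$ satisfy $f_1\le f_2\le f_3$. Let $|S|$ be the area and $\bar x$ the centroid, and put

$$x_c=\tfrac12(x_1+x_2),\qquad d=x_3-x_c,\qquad e=\tfrac12(x_2-x_1),\qquad X(\alpha)=x_c-\alpha d .$$

Throughout, $1<\chi\le2$ and $\eta=\chi-1$. With $f_{\rm r}=f(X(1))$, the vertex $x_3$ is replaced as follows:

- if $f_1\le f_{\rm r}<f_2$, by $X(1)$ (reflection);
- if $f_{\rm r}<f_1$, by $X(\chi)$ if $f(X(\chi))<f_{\rm r}$ (expansion), and otherwise by $X(1)$ (reflection);
- if $f_2\le f_{\rm r}<f_3$, by $X(\frac12)$ (outside contraction);
- if $f_{\rm r}\ge f_3$, by $X(-\frac12)$ (inside contraction).

For strictly convex $f$ the contraction points are always accepted, so no shrink occurs [7, Lemma 3.5]. A step with coefficient $\alpha$ multiplies the area by $|\alpha|$, and a reflection is a half-turn about $x_c$. After a reflection or an expansion, the former $x_2$ is the worst vertex.

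The following lemma combines arguments from [3] and [7].

**Lemma 2.1.** *For $f\in\mathcal F$, the diameters of the triangles tend to zero, and infinitely many contractions occur.*

*Proof.* All trial points lie in a fixed ball, on which $f(x)-\mu|x|^2$ is convex for some $\mu>0$. Hence $f(x_c)\le f_3-\mu|e|^2$.

A contraction point is the midpoint of $x_c$ and a point with value at most $f_3$. Its value is therefore at most $f_3-\frac\mu2|e|^2-\frac\mu4|d|^2$. In an expansion, convexity gives $f(X(\chi))<f(x_c)$, and also $f(x_c)\le\frac12(f_{\rm r}+f_3)-\mu|d|^2\le f_3-\mu|d|^2$. Thus every step other than a reflection lowers $f_1+f_2+f_3$ by at least $\frac\mu4(|d|^2+|e|^2)$.

This sum decreases strictly in every step and is bounded below. Consecutive reflections keep the vertices in a bounded part of a fixed lattice, so only finitely many can follow each other. Hence there are infinitely many other steps, and the diameters before and after them tend to zero. Reflections preserve the diameter. Finally, the area tends to zero, and only contractions reduce it. □

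We call a run *failing* if its vertices do not converge to the minimizer. By Lemma 2.1, all values in a failing run tend to some $f_\infty>\min f$. The triangles approach the curve $\mathcal C=\{f=f_\infty\}$, which has positive curvature and on which $\nabla f\neq0$.

For a fixed failing run, $o(1)$ refers to the limit of large iteration numbers, and *late* means beyond some iteration that may depend on the run. A *phase* is the possibly empty sequence of steps between two consecutive contractions. A *stretch* is a sequence of consecutive reflections.

## 3 An exact identity for expansions

For a positive semidefinite quadratic form $q$, define

$$R=f_3-f_1,\qquad u=f_2-f_1,\qquad \delta=R-\tfrac u2,\qquad P=q(d)-q(e),\qquad Q=q(d)+3q(e).$$

Then $\delta\le R\le2\delta$. Since $Q=\frac32\sum_iq(x_i-\bar x)$, it is the moment of inertia of [4], measured with $q$. Primes denote values after a step.

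**Theorem 3.1 (Expansion identity).** *Let $f$ be a quadratic polynomial with quadratic part $q$. Then*

$$f(X(\alpha))-\tfrac12(f_1+f_2)=-\alpha\delta+(1+\alpha)\big(\alpha q(d)-q(e)\big). \tag{1}$$

*In particular,*

$$f_{\rm r}=f_2-R+2P,\qquad f(X(\chi))-f_{\rm r}=\eta\big((2+\chi)q(d)-q(e)-\delta\big). \tag{2}$$

*An expansion gives*

$$R'=\chi R-\tfrac{\eta}{2}u-(1+\chi)\big(\chi q(d)-q(e)\big),\qquad Q'=\chi^2q(d)+3q(e), \tag{3}$$

*and with $\kappa=\frac{3\chi+1}{3\eta}$,*

$$R'+\kappa Q'=\chi R-\tfrac{\eta}{2}u+\Big(\kappa+\frac{1+\chi}{3}\Big)Q. \tag{4}$$

*Proof.* We have $f(x_c)=\frac12(f_1+f_2)-q(e)$ and $f(x_c+td)=f(x_c)+\beta t+q(d)t^2$. Setting $t=1$ gives $\beta=\delta-P$, and setting $t=-\alpha$ gives (1) and (2). After an expansion the new vertex is the best one, so $R'=f_2-f(X(\chi))$, which yields (3). Finally, (4) follows from $\kappa\chi^2-\chi(1+\chi)=\kappa+\frac{1+\chi}3$. □

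The formula for $Q'$ is the identity of [4, Theorem 4.1], and it depends on the share $q(d)/Q$. The right-hand side of (4) does not. For small $\eta$, the last term of (4) is about $(1+\frac\eta2)\kappa Q$, whereas the area grows by the factor $1+\eta$.

For a failing run, let $q_x(v)=\frac12v^T\nabla^2f(x)v$, and use $q=q_{\bar x}$ at each iteration. By Taylor's theorem, (1)–(4) hold with errors $o(Q)$. Let $w^2$ be the largest value of $q$ on an edge, so that $\frac34w^2\le Q\le\frac32w^2$. With the unit tangent $\tau(x)$ of the level curve through $x$, define two forms of the flatness:

$$\Gamma=\frac{\omega(\bar x)\,|S|}{w^3},\qquad G=\frac{\omega(\bar x)\,|S|}{Q^{3/2}},\qquad\text{where }\ \omega(x)=2|\nabla f(x)|\,q_x(\tau(x))^{1/2}.$$

The next lemma shows that the local data are almost constant along a stretch, however long it is.

**Lemma 3.2.** *During a stretch of a failing run, the centroid moves by $o(1)$. Hence $q$, $\omega$, $w$, $Q$, $\Gamma$ and $G$ change only by factors $1+o(1)$.*

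*Proof.* The edge vectors are constant up to sign. Let $\ell$ be the longest one, and fix a small $\theta>0$.

Suppose that $|\nabla f(\bar x)\cdot\ell|\ge\theta|\ell|$ at a late step. Then $R\ge\frac\theta2|\ell|$, and by (2) the step lowers $f_1+f_2+f_3$ by at least $\frac\theta4|\ell|$. The centroid moves by at most $|\ell|$. Since the sum of the values converges, all such steps together have length $o(1)$.

Since $\mathcal C$ has positive curvature, the remaining steps start in two sets of diameter $O(\theta)+o(1)$. The total displacement is therefore $O(\theta)+o(1)$, and $\theta$ is arbitrary. □

We call a reflection *raising* if $R'>R$. Such a step can only produce a small range.

**Lemma 3.3.** *For a raising reflection, the new vertex is the best one, $q(d)\le q(e)+o(Q)$ and $R'\le2(1+\chi)q(d)+o(Q)$. In particular, if $\chi\le1.01$, then $R\le\max\{R_{\rm start},1.1\,Q\}$ throughout a late stretch.*

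*Proof.* Since $R'>u$, we have $f_{\rm r}<f_1$ and $R'=R-2P+o(Q)$. Hence $P\le o(Q)$. The expansion point was rejected, so (2) gives $\delta\le(2+\chi)q(d)-q(e)+o(Q)$. Now use $R\le2\delta$, $q(d)\le\frac14Q+o(Q)$ and Lemma 3.2. □

## 4 Flat triangles

A *flat triangle* $T$ is an ordered triple of pairs $(\xi_i,F_i)\in\mathbb R^2$ with $F_1\le F_2\le F_3$ and width $\max|\xi_i-\xi_j|=1$. We identify flat triangles that differ by translations of $\xi$ or $F$, or by the sign of $\xi$. The quantities $d,e,R,u,\delta,P,Q$ are defined as before, with $F$ in place of $f$ and $q(v)=v^2$.

A flat step with coefficient $\alpha$ replaces the worst vertex by the point $X(\alpha)$ with the value given by (1). If the new width is $r$, it then divides $\xi$ by $r$ and $F$ by $r^2$. In accordance with (2), we allow two kinds of steps:

- a *flat reflection* ($\alpha=1$) if $R\ge2P$; the former second vertex becomes the worst one;
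- a *flat contraction* if $R\le2P$, with $\alpha=\frac12$ if $\delta\ge P$ and $\alpha=-\frac12$ if $\delta\le P$.

All other ties may be resolved arbitrarily.

A flat triangle has two *outer* vertices and one *inner* vertex. The inner vertex divides the width into two *gaps* $A$ and $B=1-A$, and we write $a=\min\{A,B\}$. Let $l$ and $m$ be the values at the outer vertices next to the gaps $A$ and $B$, measured from the value at the inner vertex. Then $Q=1-AB$. If the outer vertex next to $A$ is the worst one, then $P=A$. If the inner vertex is the worst one, then $P=-AB$. We put

$$\Gamma(T)=\big|\det\big(1,\ \xi_i,\ F_i-\xi_i^2\big)_{i=1}^3\big|=|Am+Bl-AB|. \tag{5}$$

By (1), $F-\xi^2$ is transformed by the same affine combination as $\xi$. Hence a flat step multiplies $\Gamma$ by $|\alpha|/r^3$. Flat reflections preserve the width, the two gaps and $\Gamma$.

With a triangle of a failing run we associate the flat triangle $\xi_i=\tau\cdot x_i/W$, $F_i=f_i/(q(\tau)W^2)$. Here $\tau=\tau(\bar x)$ and $W=\max|\tau\cdot(x_i-x_j)|$.

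**Lemma 4.1 (Flat approximation).** *Fix $M>0$. For triangles with $R\le MQ$, the numbers $q(d)/w^2$, $q(e)/w^2$, $R/w^2$, $u/w^2$ and $\Gamma$ differ by $o(1)$ from the corresponding quantities of the associated flat triangle.*

*Proof.* By Taylor's theorem, the numbers $y_i=\nabla f(\bar x)\cdot(x_i-\bar x)$ are $O(w^2)$. Hence all edges have normal components $O(w^2)$, and $w^2=q(\tau)W^2(1+o(1))$. Up to $o(1)$, the number $F_i-\xi_i^2$ equals $y_i/w^2$ plus an affine function of $\xi_i$. The determinant in (5) therefore has modulus $2|S|\,|\nabla f|/(Ww^2)+o(1)=\Gamma+o(1)$. □

At a late contraction, (2) gives $R\le3Q$, and $Q'\ge(\frac14-o(1))Q$. By (1) and Lemma 4.1, there is thus an absolute constant $C_0\ge2$ such that

$$R\le C_0Q\quad\text{and}\quad G\le C_0\qquad\text{immediately before and after every late contraction.} \tag{6}$$

**Limit sequences.** A *limit sequence* consists of failing runs with coefficients $\chi_n\to1$, together with one iteration from each run. The iteration in the $n$th run is chosen so late that from then on all error terms of Section 3 and of Lemma 4.1, with $M=n$, are below $1/n$.

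If $R/Q$ is bounded along a limit sequence, the associated flat triangles converge along a subsequence. By (1), so do those of any fixed number of subsequent steps. Contractions converge to flat contractions, and both reflections and expansions converge to flat reflections. We pass to subsequences, and to diagonal sequences, without further comment.

Long sequences of flat reflections are possible only in special situations.

**Lemma 4.2 (Flat reflections).**

*(a) If $a>0$ and an infinite sequence of flat reflections starts at $T$, then $\Gamma\ge\max\{\frac12,1-2a\}$.*

*(b) If $a=0$ and $R<2$, a flat reflection preserves $R$, and two consecutive ones are possible only if $R=\Gamma$.*

*(c) If $a=0$ and $\Gamma\le1$, every infinite sequence of flat reflections reaches a triangle with $R=\Gamma$.*

*Proof.* (a) Call a triangle of type 1, 2 or 3 if its inner vertex is the best, the second or the worst one. Reflecting an outer vertex makes the other outer vertex the inner one. Hence type 1 is followed by type 3. Type 3 is followed by type 1, by (2) and $P<0$. Type 2 is followed by type 1, or by type 2 with $R'\le R-2a$. Thus types 1 and 3 eventually alternate.

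Let $A=a$. By (2), two steps from type 1 act on $(l,m)\in[0,\infty)^2$ in one of two ways:

$$(l,m)\mapsto(l-2A^2,\ m+2AB)\quad\text{if } l\ge\max\{m,2A\},$$
$$(l,m)\mapsto(l+2AB,\ m-2B^2)\quad\text{if } m\ge\max\{l,2B\}.$$

Both must occur infinitely often, so at some time the first is followed by the second. Between them, $m\ge2B$, $l\ge2AB$ and $l\ge m-2A\ge2(B-A)$. By (5),

$$\Gamma\ge\max\{(1-a)(2-3a),\ a(1-a)(3-2a)\}.$$

The first term exceeds $1-2a$, and it is at least $\frac23$ for $a\le\frac13$. The second is concave on $[\frac13,\frac12]$ and at least $\frac12$ at both ends.

(b), (c) Two vertices have the same coordinate, and their values differ by $\Gamma$. Let $\zeta$ be the value of the third vertex, measured from their mean value. Then $R=\max\{\Gamma,|\zeta|+\frac\Gamma2\}$. Reflecting a vertex of the pair requires $\zeta\le\frac\Gamma2$ and replaces $\zeta$ by $-\zeta$. Reflecting the third vertex requires $R=\zeta+\frac\Gamma2\ge2$ and replaces $\zeta$ by $2-\zeta$. This proves (b). If $\Gamma\le1$, a step of the second kind lowers $|\zeta|$ by at least $1$, which proves (c). □

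We say that $T$ is *linked* to $T'$ in either of two cases:

- $T'$ arises from $T$ by finitely many flat reflections, possibly none;
- finitely many flat reflections take $T$ to a triangle with $a=0$ and $R=\Gamma(T)$, and $T'$ also has $a=0$ and $R=\Gamma(T')=\Gamma(T)$.

**Lemma 4.3 (Limits of phases).** *Suppose that, along a limit sequence, the first triangles of certain phases converge to $T$ with $\Gamma(T)<\frac12$. Then, along a subsequence, these phases contain a bounded number of expansions, and their last triangles converge to a flat triangle to which $T$ is linked. The ratios of the last to the first values of $|S|$, $w$, $Q$ and $\omega$ tend to $1$.*

*Proof.* This is clear if the lengths of the phases are bounded. Otherwise an infinite sequence of flat reflections starts at $T$. By Lemma 4.2, $a=0$, and after a fixed number of steps we have $R/w^2\to\Gamma(T)$.

Consider the maximal stretch that begins there. By Lemma 3.2, its triangles have smaller gap tending to $0$ and flatness tending to $\Gamma(T)$, uniformly along the stretch. By Lemma 4.2(b) and compactness, there are numbers $\varepsilon_n\to0$ with the following two properties for every triangle of the stretch with $R\le w^2$:

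- a reflection changes $R/w^2$ by at most $\varepsilon_n$;
- if two reflections follow, then $R/w^2\le\Gamma(T)+\varepsilon_n$.

By induction, $R/w^2\to\Gamma(T)$ uniformly on the whole stretch.

By (2), an expansion at its end would require $\delta\ge3d^2-e^2$ in the limit. For $a=0$ the right-hand side is at least $\frac12$, whereas $\delta\le R=\Gamma(T)<\frac12$. Hence the stretch ends the phase. The last assertion follows from Lemma 3.2. □

## 5 Phases of reflections and expansions

A phase with $N$ expansions multiplies the area by $K=\chi^N$. We write $G_{\rm start}$ and $G_{\rm end}$ for the values of $G$ at its first and last triangle. The first estimate holds for phases of any length.

**Proposition 5.1 (Arbitrary phases).** *If $\eta$ is smaller than an absolute constant, every late phase of a failing run satisfies*

$$G_{\rm end}\ge\tfrac14K^{-0.501}\,G_{\rm start}.$$

*Proof.* Let $\eta\le0.01$ and $\kappa\ge C_0$, and put $\hat E=\max\{R,1.1\,Q\}+\kappa Q$. By Lemmas 3.2 and 3.3, a stretch multiplies $\hat E$ by at most $1+o(1)$.

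We claim that an expansion multiplies it by at most $\chi+o(1)$. We omit the errors $o(Q)$. By (4),

$$R'+\kappa Q'\le\chi(R+\kappa Q)-\tfrac{2\chi}3Q. \tag{7}$$

It remains to bound $(1.1+\kappa)Q'$, which is immediate if $Q'\le\chi Q$. Otherwise (3) gives $3q(e)<\chi q(d)$, so $Q'\le\chi(1+\chi)q(d)$. By (2),

$$R'\ge\tfrac12(f_1+f_2)-f_{\rm r}=\delta-2P\ge\chi q(d)\ge0.49\,Q'.$$

Hence $(1.1+\kappa)Q'\le R'+\kappa Q'+0.61\chi^2Q$, and (7) proves the claim.

By (6), $\hat E_{\rm start}\le2\kappa Q_{\rm start}$. Therefore $Q_{\rm end}\le2K(1+o(1))^{N+1}Q_{\rm start}$. By Lemma 3.2, $\omega$ changes by at most a factor $(1+o(1))^{N+1}$. Thus

$$G_{\rm end}\ge2^{-3/2}K^{-1/2}(1-o(1))^{N+1}G_{\rm start}.$$

Since $\chi>1$ is fixed, $1-o(1)\ge\chi^{-0.001}$ for late phases, and the assertion follows. □

For a sharper estimate we must control the raising reflections.

**Lemma 5.2.** *There is an absolute constant $N_1$ such that, if $\eta$ is sufficiently small, every late phase of a failing run contains at most $N_1$ maximal stretches over which $R$ increases by more than $\frac1{10}Q$.*

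*Proof.* Otherwise there is a limit sequence of phases with more than $n$ such stretches. Take the first of these stretches and its last raising reflection.

By Lemma 3.3, the resulting triangles converge to a flat triangle $T$ whose best vertex is inner and which has $R\le(1-2a)^2$. By (5), $\Gamma(T)\le\max\{AB,R-AB\}$. An infinite sequence of flat reflections starts at $T$, so Lemma 4.2(a) forces $a=0$. Lemma 4.2(b) then gives $R=\Gamma(T)$.

The first triangles of the stretches have smaller range. They therefore converge to a flat triangle, which also has $a=0$ and flatness $\Gamma(T)$. Its range is at least $\Gamma(T)$. Since $R$ does not increase after the last raising reflection, the limit of the increase of $R/w^2$ over the stretch is at most $0$. This is a contradiction. □

**Proposition 5.3 (Phases of bounded area gain).** *Let $K_0>1$ and $\varepsilon>0$. If $\eta$ is smaller than a constant that depends only on $K_0$ and $\varepsilon$, every late phase of a failing run with $K\le K_0$ satisfies*

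$$G_{\rm end}\ge(1-\varepsilon)\,G_{\rm start}.$$

*Proof.* Let $\eta\le0.01$. Here $N\le2\ln K_0/\eta$ is bounded independently of the iteration number, so the errors $o(1)$ do not accumulate. We write $C$ for constants that depend only on $K_0$. Expansions do not decrease $Q$, so (6) gives $\Gamma\le C$ throughout the phase.

We first show that $\varrho=R/Q$ is $O(\eta^{-1/2})$. If the inner vertex of a flat triangle is the worst one, then $l,m\le0$, and (5) gives $\Gamma\ge aR\ge-PR$. As long as $\varrho\le1/\eta$, Lemma 4.1 therefore yields

$$\max\{-P,0\}/Q\le\min\{\tfrac13,\ C/\varrho\}.$$

By (3), an expansion gives $\varrho'\le\chi\varrho+(1+\chi)\max\{-P,0\}/Q+o(1)$, and hence $\varrho'^2\le\chi^2\varrho^2+C$. Together with (6) and Lemma 3.3, this gives $\varrho^2\le C(N+1)\le C/\eta$. For small $\eta$, the condition $\varrho\le1/\eta$ thus persists, and $\eta R\le\frac1{100}Q$.

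Now let $E=R+\kappa Q$. By (4), an expansion increases $E$ by at most $\eta R+\frac{1+\chi}3Q+o(Q)$. Apart from $N_1$ exceptions, the stretch that precedes it increases $E$ by at most $\frac1{10}Q+o(Q)$. Since $\kappa\ge\frac4{3\eta}$, the two together increase $E$ by at most $\frac45Q\le\frac35\eta E$. Note that $1+\frac35\eta\le\chi^{2/3}$.

By Lemma 3.3, each exceptional stretch and the final stretch multiply $E$ by at most $1+\eta$. Moreover, $E_{\rm start}\le(1+C_0\eta)\kappa Q_{\rm start}$. Hence

$$Q_{\rm end}\le(1+C_0\eta)(1+\eta)^{N_1+1}K^{2/3}\,Q_{\rm start}.$$

The area is multiplied by $K$ and $\omega$ by $1+o(1)$, which proves the assertion. □

## 6 Contractions

A *flat orbit* is an infinite sequence $T_1,T_2,\dots$ in which a flat contraction of $T_j$ gives a triangle $T_j^+$ that is linked to $T_{j+1}$. Let $\Gamma_j=\Gamma(T_j)$. Let $w_j$ be the width of $T_j$ before rescaling, with $w_1=1$.

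A flat contraction requires $P\ge0$, so it moves an outer vertex. Let $A=A_j$ be the gap next to that vertex. The new vertex has distance $\frac14(1+A)$ from the midpoint of the other two. Therefore

$$\frac{w_{j+1}}{w_j}=r(A)=\max\Big\{1-A,\ \frac{3-A}4\Big\},\qquad \Gamma_{j+1}=\frac{\Gamma_j}{2\,r(A)^3}. \tag{8}$$

If $A\ge\frac13$, the new gaps are $\frac{3A-1}{3-A}$ and $\frac{4(1-A)}{3-A}$. If $A<\frac13$, we call the contraction *weak*. In this case the new vertex is inner, and the smaller new gap is

$$\varphi(A)=\frac{1-3A}{4(1-A)}\in\big(0,\tfrac14\big].$$

Only weak contractions can reduce $\Gamma$. The next lemma confines runs of them to a window of values of $\Gamma$.

**Lemma 6.1.** *In a flat orbit, $\Gamma_j\le A_j(1+A_j)$. If the contractions $j-1$, $j$ and $j+1$ are weak, then also*

$$\Gamma_j\ge\tfrac13A_j(1+A_j)(1-2A_j). \tag{9}$$

*Proof.* Since $l\ge\max\{0,m\}$ and $R\le2A$, we have $0\le l\le2A$ and $|m|\le2A$. The upper bound follows from (5).

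By (1), the value at the new vertex of a flat contraction, measured from the mean of the two retained values, is

$$\tfrac12\delta^*-\tfrac14d^2-\tfrac12e^2,\qquad \delta^*=\min\{\delta,2P-\delta\}\in\big[\tfrac u2,P\big].$$

Let the contraction be weak, and rescale so that $|e|=\frac12$. Then $|d|<1$ and $u\le2A/(1-A)^2<\frac32$. The new value lies between $\frac u4-\frac38$ and $\frac14d^2-e^2$. Hence the new triangle satisfies, in its own notation,

$$R<\tfrac32,\qquad l+m\ge2AB. \tag{10}$$

Suppose that the next contraction is also weak and that the link between them contains a reflection. We claim that the inner vertex is reflected at some time. Reflections of outer vertices do not increase $R$. So, until an inner vertex is reflected, (10) excludes a reflection of the outer vertex next to the larger gap, for which $P\ge\frac34$. After a reflection of the other outer vertex, the worst vertex is either inner or next to the larger gap. Neither case allows a weak contraction, which proves the claim. At the reflection of the inner vertex, $l,m\le0$, so (5) gives $\Gamma\ge a(1-a)$.

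Now let $A=A_j\in(0,\frac14]$. The right-hand side of (9) increases on $[0,\frac14]$ and is less than both $AB$ and $0.053$. If the link before $T_j$ contains a reflection, then $\Gamma_j\ge AB$. If the link after $T_j$ contains one, then

$$\Gamma_j\ge2B^3\varphi(A)(1-\varphi(A))=\tfrac18B(1-3A)(3-A)>0.064 .$$

It remains to consider the case in which both links are empty. Then $T_j$ satisfies (10) and has $\delta=l-\frac m2$. After an inside contraction, the new vertex is next to the former inner vertex. For the next contraction to be weak, that vertex must be the worst one, so $m\le0$. Then (10) gives $\delta\ge2AB>A=P$, which excludes an inside contraction.

Thus contraction $j$ is an outside contraction, and $l\ge A+\frac m2$. Inserting this bound and (10) into (5) gives

$$\Gamma_j\ge\tfrac12(1+A)\,m,\qquad \Gamma_j\ge(1-2A)(AB-m).$$

Adding these inequalities with the weights $1-2A$ and $\frac12(1+A)$ eliminates $m$ and yields (9). □

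The following proposition takes the place of the computer calculation in [6].

**Proposition 6.2.** *Every flat orbit has $\Gamma_j=0$ for all $j$.*

*Proof.* Otherwise all $\Gamma_j$ are positive and at most $2$. After shifting the index, we may assume that $1.01\,\Gamma_1>\sup_j\Gamma_j$. If $A_1\ge0.21$, then (8) gives $\Gamma_2>1.01\,\Gamma_1$. Hence $A_1<0.21$, and Lemma 6.1 gives $\sup_j\Gamma_j<0.26$.

Let the contractions $1,\dots,n$ be weak, with $n\le\infty$ maximal. The decreasing map $\varphi$ takes $[0,0.21]$ successively into

$$[0.117,\,0.25],\quad[0.083,\,0.184],\quad[0.137,\,0.205],\quad[0.121,\,0.171],\quad[0.138,\,\tfrac2{11}),$$

and it maps the last interval into itself. Thus $A_j\ge0.121$ for $4\le j\le n$, and (9) gives $\Gamma_j\ge0.0342$ for $4\le j<n$. For $6\le j\le n$, (8) gives $\Gamma_{j+1}\le\frac{1331}{1458}\Gamma_j$. Hence $n$ is finite.

Put $a=\varphi(A_n)\le\frac14$. Then $A_{n+1}=1-a$, and

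$$\Gamma_{n+2}=\frac{32}{(2+a)^3}\,\Gamma_{n+1}\ge2.8\,\Gamma_{n+1}. \tag{11}$$

*Case $n\le4$.* For $j<n$ we have $w_{j+2}=\frac14(3-A_j)w_j=\frac12w_j+\frac14w_{j+1}$. This gives $w_{n+1}\le1,\frac34,\frac{11}{16},\frac{35}{64}$ for $n=1,2,3,4$, respectively. In each case $\Gamma_{n+1}=2^{-n}w_{n+1}^{-3}\Gamma_1\ge0.38\,\Gamma_1$. By (11), $\Gamma_{n+2}\ge1.06\,\Gamma_1$, a contradiction.

*Case $n\ge5$.* Since $w_{n+1}/w_{n-1}=\frac14(3-A_{n-1})\le0.72$, we have

$$\Gamma_{n+1}\ge\frac{0.0342}{4\cdot0.72^3}\ge0.0229.$$

Moreover, $a\in[0.138,\frac2{11})$, so (11) gives $\Gamma_{n+2}\ge0.0705$. The smaller gap of $T_{n+2}$ is $a'=4a/(2+a)\in[0.258,\frac13)$. There are two possibilities.

- If $A_{n+2}=a'$, then $\Gamma_{n+3}\ge0.086$, and the smaller gap of $T_{n+3}$ is at most $\varphi(0.258)<0.0762$. A contraction at this gap would require $\Gamma_{n+3}\le0.0762\cdot1.0762<0.083$. Hence $A_{n+3}>0.92$, and $\Gamma_{n+4}\ge3.5\,\Gamma_{n+3}>0.3$.
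- If $A_{n+2}=1-a'\in(\frac23,0.742]$, then $\Gamma_{n+3}\ge2.5\,\Gamma_{n+2}\ge0.176$. Both gaps of $T_{n+3}$ exceed $0.42$, so $\Gamma_{n+4}\ge1.8\,\Gamma_{n+3}>0.3$.

Both contradict $\sup_j\Gamma_j<0.26$. □

For orbits with $\Gamma=0$ we need the rate at which the width decreases. It is essential that this rate is strictly smaller than $2^{-1/2}$, the square root of the factor for the area.

**Proposition 6.3.** *There is an absolute constant $C$ such that every flat orbit satisfies $w_{j+1}\le C\vartheta^{\,j}$, where $\vartheta=2^{-1/2}\cdot0.99^{1/16}$.*

*Proof.* Since $\Gamma=0$, we can translate $\xi$ and $F$ so that $F_i=\xi_i^2$. Flat steps preserve this relation, and we do not rescale. The orbit thus consists of three points on a line, ranked by their moduli. A contraction halves $D=|d|$ and places the new point on the side of the midpoint on which $0$ lies. At a contraction, $D$ lies between half the width and the width.

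Links of the second kind, and reflections of a triple with three equal moduli, only reproduce that triple up to sign and order. Below we allow every order for such a triple.

Call a state *separated* if $0$ lies between the worst point and the other two. Call it *straddling* if $0$ lies between the other two. A separated state cannot be reflected. Consider a straddling state with worst point $-y$ and other points $v\ge0\ge-z$, and with moduli that are not all equal. It can be reflected only if $v+y-z\le z$. The result is then separated, with

$$D=v+\tfrac12(y+z). \tag{12}$$

*Contraction of a straddling state.* Let the retained points be $h$ and $-g$ with $h\ge g\ge0$, and put $\bar e=\frac12(h+g)$. The worst point and its reflection both have modulus at least $h$, so $D\ge h+\frac12(h-g)\ge\bar e$. Up to sign, the new point is $-c$ with $c=\frac12D-\frac12(h-g)\ge0$. At the next contraction, one of the following holds:

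1. the worst point is $-c$, and the state is straddling with the same retained points and with $D/2$ in place of $D$;
2. the worst point is $h$, and the state is separated with $\frac12(3\bar e+\frac12D)$ in place of $D$;
3. the worst point is $-g$, where $g=h$ and $\frac h2\le c<h$.

No reflection intervenes, except for triples with equal moduli.

In case 3, scale so that $h=1$. The next three steps are forced contractions. They give the triples

$$\Big\{1,\,-c,\,-\tfrac{1+c}4\Big\},\qquad\Big\{\tfrac{7-5c}{16},\,-c,\,-\tfrac{1+c}4\Big\},\qquad\Big\{\tfrac{7-5c}{16},\,\tfrac{5c+9}{64},\,-\tfrac{1+c}4\Big\}.$$

Here the second triple cannot be reflected, because $\frac{7c+3}{16}>\frac{1+c}4$. The last state is separated, with $D=\frac{69+17c}{128}$. Compared with the value $\frac{3+c}2$ of case 2, these three contractions multiply $D$ by

$$\frac{69+17c}{64(3+c)}\le\frac{155}{448}<0.98\cdot2^{-3/2}. \tag{13}$$

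*Contraction of a separated state.* Let the worst point be $p>0$ and the others $-y\le-z\le0$. Put $t=(y-z)/(2D)\le\frac13$. The new point is $v=\frac12D-\frac12(y+z)\ge0$.

If $v$ is the worst point, the state is separated with $D/2$. If $-y$ is the worst point and is reflected, (12) gives the same result. Otherwise the next contraction is applied to a straddling state, with $\bar e=\frac14(1-2t)D$ and with $\frac14(1+6t)D$ in place of $D$. Put

$$s=\frac{1+6t}{1-2t}\in[1,9].$$

Suppose that $i\ge1$ contractions of straddling states follow before case 2 or 3 occurs. The last of them requires $s\ge2^{i-1}$, so $i\le4$. In case 2, the $i+1$ contractions multiply $D$ by

$$\frac{3+2^{-i}s}{2(3+s)}\le\frac7{12+2^{i+1}}. \tag{14}$$

*Summation.* Call the passage from a separated state to the next one a *cycle*, where in case 3 we include the three forced contractions. A cycle has at most eight contractions. If it has $j$ contractions, let $\lambda$ be $2^{j/2}$ times its factor for $D$.

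A cycle with one contraction has $\lambda=2^{-1/2}$. By (14), the cycles with $i=1,2,3,4$ have $\lambda\le\frac78,\ 0.99,\ 1,\ 0.9$, respectively. By (13), case 3 adds a factor less than $0.98$. So $\lambda\le0.99$ unless $i=3$ and the cycle ends in case 2.

In that situation $s\in[4,9]$, and the next separated state has

$$t=\frac{|s/8-1|}{3+s/8}\le\frac17 .$$

The next cycle then has $s\le\frac{13}5$, so it does not have $i=3$. Hence the product of the $\lambda$ over any two consecutive cycles is at most $0.99$.

It remains to treat the beginning of the orbit. Let the worst point of $T_1$ be $1$, and let the midpoint of the others be $\xi_c<1$. A contraction requires $|2\xi_c-1|\ge|\xi_c|$, i.e. $\xi_c\le\frac13$. The new point is $\frac12(1+\xi_c)\ge0$ if $\xi_c<0$, and $\frac12(3\xi_c-1)\le0$ if $\xi_c>0$. In these cases, and also if $\xi_c=0$, the convex hull of the new triple contains $0$.

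Hence $T_2$ is separated or straddling. In the straddling case, $D$ is halved repeatedly until case 2 or 3 occurs. Since the width never increases, the initial part and an incomplete last pair of cycles only affect the constant $C$. □

We now return to failing runs. For a contraction at iteration $k$, let $G_k$ be the value of $G$ before it. Let $G_i^+$ be the value immediately after the $i$th contraction, counting this one as the first.

**Theorem 6.4 (Recovery of flatness).** *There are absolute constants $n_1,n_2\in\mathbb N$ and $\varepsilon_1,g_0>0$ with the following property. If $\eta$ is sufficiently small, then at every late contraction of a failing run:*

*(a) $G_i^+\ge(1+\varepsilon_1)G_k$ for some $i\le n_1$;*

*(b) if $G_k\le g_0$, then $G^+_{n_2}\ge2^{\,0.502\,n_2+1}\,G_k$.*

*Proof.* Suppose that a limit sequence yields a flat orbit by way of Lemma 4.3. Then $G_i^+/G_k$ converges along it. By Proposition 6.3, the limit is at least

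$$(\tfrac34)^{3/2}C^{-3}(2\vartheta^3)^{-i},\qquad\text{where }\ \log_2\frac1{2\vartheta^3}>0.5027. \tag{15}$$

(b) Choose $n_2$ so that the bound (15) exceeds $2^{\,0.502\,n_2+1}$ for $i=n_2$. If (b) failed for all $g_0$, there would be a limit sequence of counterexamples with $G_k\to0$. All limit triangles have $\Gamma=0$, so Lemma 4.3 applies to each of the following phases and yields a flat orbit. This contradicts (15).

(a) Otherwise there is a limit sequence with $G_i^+<(1+\frac1n)G_k$ for all $i\le n$. Let $T_1$ be the limit of the triangles at iteration $k$.

If $A_1\ge0.27$, then $d^2/Q=(1+A_1)^2/\big(4(1-A_1+A_1^2)\big)>\frac12$. In the limit, the first contraction would multiply $Q$ by less than $\frac58$, and $G$ by more than $\frac12(\frac85)^{3/2}>1.01$. Hence $A_1<0.27$, and the upper bound of Lemma 6.1 gives

$$\lim G_k\le\frac{0.27\cdot1.27}{(1-0.27\cdot0.73)^{3/2}}<\frac12 .$$

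For flat triangles, $\Gamma\le\Gamma/Q^{3/2}$. The limit of the triangles after the $i$th contraction therefore has $\Gamma\le\lim G_k<\frac12$. So Lemma 4.3 applies inductively and yields a flat orbit. For large $i$, this contradicts (15). □

## 7 Convergence

We combine the estimates of Sections 5 and 6 in a single monotone quantity.

**Theorem 7.1 (Convergence with expansions).** *There is a constant $\chi_0>1$ with the following property. Let $f:\mathbb R^2\to\mathbb R$ be twice continuously differentiable, with bounded level sets and everywhere positive definite Hessian. Then the NM method with reflection coefficient $1$, contraction coefficient $\frac12$ and expansion coefficient $\chi\in(1,\chi_0]$ converges to the minimizer of $f$ from every nondegenerate initial triangle.*

*Proof.* All logarithms are to base $2$. We may assume that $g_0\le C_0$ and $\varepsilon_1\le1$. Put $b=0.502$ and $\Lambda=2n_1/\log(1+\varepsilon_1)$, and define

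$$\Pi=\log|S|+\frac1b\log G+\Lambda\max\Big\{\log\frac G{g_0},\,0\Big\}.$$

Choose $K_0>1$ so that

$$\Big(1-\frac{0.501}b\Big)\log K_0\ge\max\{n_1,n_2\}+\frac2b+\Lambda\log\frac{C_0}{g_0}. \tag{16}$$

Then choose $\chi_0$ so that Proposition 5.1, Theorem 6.4 and Proposition 5.3, with this $K_0$ and with $1-\varepsilon=(1+\varepsilon_1)^{-1/2}$, apply for $\chi\le\chi_0$. All these constants are absolute.

Suppose that a run is failing, and consider a late contraction at iteration $k$. If $G_k>g_0$, take $i\le n_1$ from Theorem 6.4(a). Otherwise take $i=n_2$. In both cases $G_i^+\ge G_k$.

Consider the phase after the $i$th contraction. Let $K$ be its area factor, and let $k'$ be the iteration of the contraction that ends it. From $k$ to $k'$, the term $\log|S|$ changes by at least $\log K-i$. We claim that $\Pi_{k'}\ge\Pi_k$.

- If $K\le K_0$ and $G_k>g_0$, then $G_{k'}\ge(1+\varepsilon_1)^{1/2}G_k$. The second term of $\Pi$ increases, and the third increases by at least $n_1\ge i$.
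- If $K\le K_0$ and $G_k\le g_0$, then $G_{k'}\ge2^{bn_2}G_k$. The second term increases by at least $n_2=i$, and the third does not decrease.
- If $K>K_0$, then $\log G_{k'}\ge\log G_k-2-0.501\log K$ by Proposition 5.1. By (6), the third term decreases by at most $\Lambda\log(C_0/g_0)$. The claim follows from (16).

Repeating the construction from $k'$, we obtain infinitely many contractions along which $\Pi$ does not decrease. By (6), $G\le C_0$ at all of them. Hence their areas are bounded away from zero, which contradicts Lemma 2.1. □

For the standard coefficients, the analysis of contractions gives the following result.

**Corollary 7.2 (Standard coefficients).** *There is an absolute constant $C_*$ with the following property. Let $\chi=2$ and $f\in\mathcal F$, and let $N_{\rm c}(k)$ and $N_{\rm e}(k)$ count the contractions and expansions among the first $k$ steps. If $N_{\rm c}(k)-C_*N_{\rm e}(k)$ is unbounded above, then the vertices converge to the minimizer.*

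*Proof.* In Lemma 4.3 and Theorem 6.4(a), the condition $\chi_n\to1$ is used only to treat expansions. Their proofs therefore apply to $\chi=2$ for phases without expansions. Thus, with suitable $n_1$ and $\varepsilon_1$, statement (a) holds whenever the next $n_1-1$ phases contain no expansion.

Divide the late part of a failing run into blocks, each consisting of at most $n_1$ contractions and the phases after them. If (a) applies, the block ends with the phase after the $i$th contraction. Otherwise it ends with the first phase that contains an expansion.

By Lemma 3.2, a block without expansions multiplies $G$ by at least $1+\frac12\varepsilon_1$. Up to factors $1+o(1)$, a contraction divides $G$ by at most $2$ and an expansion divides it by at most $4$. So a block with $N\ge1$ expansions divides $G$ by at most $(5\cdot3^{n_1})^N$.

By (6), $G\le C_0$ at the end of each block. Hence the number of blocks is at most an absolute constant times the number of expansions, plus a constant that depends on the run. This gives $N_{\rm c}(k)\le C_*N_{\rm e}(k)+O(1)$. □

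Theorem 7.1 does not extend to all admissible coefficients. As in McKinnon's construction [8], the following example solves the linear recurrence of a repeated contraction.

**Proposition 7.3.** *Let $f(x,y)=x^2+y^2$. With reflection coefficient $\frac45$, contraction coefficient $\frac12$ and any expansion coefficient, the NM method converges to $(0,1)$ from the nondegenerate triangle $[z_2,z_1,z_0]$, where*

$$z_k=\Big(\big(-\tfrac45\big)^k,\ 1+\tfrac1{10}2^{-k}\Big).$$

*Proof.* The triangle is nondegenerate because $1$, $-\frac45$ and $\frac12$ are distinct. The values $f(z_k)$ decrease strictly. Consider the triangle $[z_{k+2},z_{k+1},z_k]$, and put $\sigma=0.64^k$ and $t=2^{-k}/10\le\sigma/10$. The reflection point is $X(\frac45)$, and

$$f_2=0.64\,\sigma+(1+\tfrac t2)^2,\qquad f_{\rm r}=0.944^2\sigma+(1-\tfrac t8)^2,\qquad f_3=\sigma+(1+t)^2.$$

Hence $f_{\rm r}<f_3$ and $f_{\rm r}-f_2\ge0.25\,\sigma-1.3\,t>0$. The step is an outside contraction, and its point is $X(\frac25)=\frac7{10}(z_{k+1}+z_{k+2})-\frac25z_k=z_{k+3}$. □

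## 8 Conclusions

In the plane, with the standard reflection and contraction coefficients and $1<\chi\le\chi_0$, the NM method converges on the whole class $\mathcal F$ without any safeguard. Expansions can make a triangle flatter. By the identity (4), they can do so only by enlarging its area, and the contractions that restore the flatness use up less area than was gained.

The following questions remain open:

1. The case $\chi=2$. The smallness of $\eta$ enters in Lemma 4.3 and throughout Section 5. For $\chi=2$, the losses from runs of weak contractions would have to be compared with the gains from expansions using explicit constants.
2. An explicit value of $\chi_0$, and a version of Theorem 7.1 for the share-capped expansion coefficient of [4], which varies along the run.
3. Dimensions $n\ge3$. The identity of [4] holds there, but our proof also uses that reflections preserve the shape of a triangle and that the flat limit is one-dimensional.
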